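\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{The limit of stable algorithms for random set packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study algorithms for the Maximum Set Packing problem on random instances with $M$ elements, sets of size $d\ge3$ and mean element degree $c$. For large $c$ the optimum leaves an exponentially small fraction of the elements uncovered. Suppose that the output of an algorithm changes by $\Lambda$ sets on average when one input set is resampled. We prove that it leaves more than $c^{-1/(d-2)-\eps}M$ elements uncovered, except with probability $c^{C}(\Lambda+1)/M$. Here $\eps>0$ is arbitrary, $C=C(d,\eps)$ and $c\ge C$. For $c\le M^{1/C}$ a polynomial-time algorithm with $\Lambda\le c^{C}$ attains the exponent to within $\eps$. The barrier covers polynomials of degree up to $M/c^{O(1)}$ with bounded mean square, and it persists at the logarithmic densities where perfect packings appear. It comes from a geometric fact: at one intermediate length scale the space of nearly perfect packings has dimension at most $c^{O(1)}$. We also prove that for large fixed $c$ the generalized Karp-Sipser algorithm leaves the larger fraction $c^{-1/(d-1)}$ uncovered, up to a logarithmic factor.
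\end{abstract}
\maketitle

\section{Introduction}
An instance of Maximum Set Packing (MSP) consists of a ground set $F=\{1,\dots,M\}$ and of subsets $S_i\subseteq F$ indexed by $V=\{1,\dots,N\}$. A \textit{packing} is a family of pairwise disjoint sets, and its \textit{holes} are the elements it does not cover. When all sets have size $d$, the problem is to minimize the number of holes. We take the sets at random and write $c=dN/M$ for the mean degree of an element.

For $d=2$, Karp and Sipser \cite{KS} showed that leaf removal, combined with random choices, is asymptotically optimal at every fixed $c$. Lucibello and Ricci-Tersenghi \cite{LRT} extended this procedure to all $d$. They found that their Generalized Karp-Sipser (GKS) algorithm is optimal below $c=e/(d-1)$, and they observed numerically that for $d=3$ it falls short at larger $c$. They asked for an analysis of its second phase and for the reason of the failure. The underlying question is whether some better rule could do for $d\ge3$ what leaf removal does for graphs.

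The combinatorial literature leaves a wide gap between what exists and what can be found. Perfect packings exist once $c$ is a large multiple of $\log M$ \cite{JKV}, and the methods of \cite{FKNP,PP} give a fraction $e^{-\Omega(c)}$ of holes at fixed $c$. These proofs give no efficient algorithm. Random greedy packing stops at a fraction of order $c^{-1/(d-1)}$ \cite{Spencer,BB,Keevash}. Augmentation can pass that point. It was used by Kang, K\"uhn, Methuku and Osthus \cite{KKMO}, and earlier by Frieze and Sorkin \cite{FS}, whose algorithm for three-dimensional assignment corresponds to a fraction close to $c^{-1}$ at polynomial densities.

In statistical physics, multi-index matching is known as a model with a frozen glassy phase \cite{MMR}. Rigorous algorithmic consequences of glassiness usually come from overlap gaps. These were first applied to local algorithms for independent sets \cite{GS,RV} and later to low-degree polynomials and other stable algorithms \cite{GJW,Wein,HS}.

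We determine the exponent that stable algorithms can reach for MSP. Stability is measured by the \textit{sensitivity} $\Lambda$, the mean number of decisions that change when one input set is resampled (compare \cite{VY}). Nothing is assumed about locality or running time. Our main result is that for $d\ge3$, $\eps>0$ and $c\ge C=C(d,\eps)$,
\begin{equation}
\Pb\big[\text{the output is a packing with at most } c^{-\frac1{d-2}-\eps}M \text{ holes}\big]\le \frac{c^{C}(\Lambda+1)}{M}.
\label{main}
\end{equation}
Every algorithm has $\Lambda\le N$, and at fixed $c$ the bound excludes all those with $\Lambda=o(N)$. The degree may also grow. If $c\to\infty$ with $c=M^{o(1)}$, and $0<\eta<1$ is fixed, the least fraction of holes attainable with $\Lambda\le M^{1-\eta}$ is $c^{-1/(d-2)+o(1)}$.

The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:desc} defines the ensemble, the sensitivity and the Bethe entropy.
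\item Section \ref{sec:rs} proves two opposite bounds on the Bethe entropy of a weakly correlated measure on packings.
\item Section \ref{sec:geo} deduces that the space of nearly perfect packings has low dimension at one scale, and proves eq.~\eqref{main}.
\item Section \ref{sec:alg} shows that the exponent is attained, analyses GKS at large fixed $c$, and compares both with the optimum.
\item Section \ref{sec:app} applies the bound to polynomials, message passing and circuits.
\end{itemize}

\section{Statistical physics description}
\label{sec:desc}
Fix $d\ge3$. As in the ensemble $\mathbb{G}_{RP}$ of \cite{LRT}, the instance $G$ consists of $N=cM/d$ independent uniform tuples $S_i\in F^d$, which we call sets. A family $P\subseteq V$ is a packing if its $d|P|$ entries are distinct. The \textit{distance} between two families is the size of their symmetric difference.

An algorithm is a measurable map $\mathcal A(G,\xi)\subseteq V$, where $\xi$ is an independent random seed. Let $G^{(i)}$ be $G$ with $S_i$ resampled. The sensitivity of $\mathcal A$ is
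\begin{equation}
\Lambda=\frac1N\sum_{i\in V}\E\,\big|\mathcal A(G,\xi)\,\triangle\,\mathcal A(G^{(i)},\xi)\big| .
\end{equation}
We do not require the output to be a packing. The \textit{defect} of $I\subseteq V$ is $\sum_{r\in F}|\deg_I(r)-1|$, where $\deg_I(r)$ counts the occurrences of $r$ in the sets of $I$. For a packing this is the number of holes. A family of defect $k$ becomes a packing with at most $(d+1)k$ holes after deleting at most $k$ sets.

Write $\psi(z)=-z\log z$ and $H(z)=\psi(z)+\psi(1-z)$, and let $\Ent$ denote Shannon entropy. Let $\mu$ be any probability measure on the packings of a given instance, and let $X\in\{0,1\}^V$ be a sample from it. With $\partial r$ the sets containing $r$, put
\[
x_i=\E_\mu X_i,\qquad y_i=\min(x_i,1-x_i),\qquad h_r=1-\sum_{i\in\partial r}x_i .
\]
A set is \textit{major} if $x_i>1/2$ and \textit{minor} otherwise. Major sets are pairwise disjoint. The \textit{activity} and the \textit{Bethe entropy} of $\mu$ are
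\begin{equation}
A=\sum_{i\in V}H(x_i),\qquad S=\sum_{r\in F}\Ent(X_{\partial r})-(d-1)A .
\end{equation}
Its \textit{susceptibility} $\chi$ is the largest eigenvalue of the covariance matrix of $X$. Small $\chi$ is the form of replica symmetry that we use.

For $0<\eps\le1/2$ put
\begin{equation}
L=\log c,\qquad \alpha=c^{-\frac1{d-2}-\eps}\ge c^{-3/2},\qquad \gamma=\eps/20 .
\end{equation}
A packing is \textit{dense} if it has at most $\alpha M/L^2$ holes. Implicit constants depend only on $d$ and $\eps$, and $c$ is always large in terms of them. In Section \ref{sec:rs}, $o(\cdot)$ refers to $c\to\infty$, uniformly in $M$.

\section{Replica symmetry}
\label{sec:rs}
\subsection{Bethe entropy on a single instance}
We first show that fluctuations of size $\alpha M$ among dense packings have negative Bethe entropy. Roughly, they involve more equations (elements) than unknowns (sets). Only two properties of the instance are needed.

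\begin{lemma}\label{lem:exp}
If $M\ge c^5$, the following hold with probability at least $1-1/M$.
\begin{itemize}
\item[(E1)] Every $U\subseteq F$ with $|U|\le c^{\eps/2}\alpha M$ contains at most $(1-\gamma)|U|+Mc^{-3}$ sets.
\item[(E2)] Let $U_1,\dots,U_{d-1}\subseteq F$ satisfy $|U_k|\le s_kM$ with $s_k\ge\alpha$. The number of sets that have, in distinct positions, an element of each $U_k$ is $O(cM\prod_ks_k+LM\max_ks_k)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (E1), let $|U|=uM$ and $k=\lceil(1-\gamma)uM+Mc^{-3}\rceil$, so that $uM\le(1+2\gamma)k$. The probability that some $U$ of this size contains $k$ sets is at most
\[
(e/u)^{uM}\,(eNu^d/k)^k\le\big(e^3c\,u^{d-2-2\gamma}\big)^k\le\big(e^3c^{-\eps/4}\big)^k\le e^{-M/c^3}.
\]
For (E2) we may take $s_k=\max(\alpha,|U_k|/M)$. The count is binomial with mean at most $\nu=d!\,N\prod_ks_k$, so it exceeds any $t\ge e^2\nu$ with probability at most $e^{-t}$. There are at most $\exp(2dLM\max_ks_k)$ choices of the $U_k$ with given sizes. Take $t=e^2\nu+3dLM\max_ks_k$. In both cases we finish by summing over the sizes.
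\end{proof}

\begin{lemma}\label{lem:neg}
Assume (E1) and (E2). Let $\mu$ be supported on dense packings, and let the mean distance between two independent samples lie in $[\alpha M/2,6\alpha M]$. Then $A\ge\alpha M/4$ and $S\le-\gamma A/2$.
\end{lemma}
\begin{proof}
The mean distance is $\sum_i2x_i(1-x_i)$. Hence $\alpha M/4\le\sum_iy_i\le6\alpha M$, and $A\ge\sum_iy_i$ gives the first claim.

If $r$ lies in a major set $i$, put $u_r=y_i$. Otherwise put $u_r=1/2$. Then
\begin{equation}
y_i\le u_r\quad(r\in S_i),\qquad \sum_ru_r\le d\sum_iy_i+\sum_rh_r\le7d\alpha M .
\label{usum}
\end{equation}

\textit{Step 1: each element removes entropy $H(u_r)$.}
Since $\Ent(X_{\partial r})=\psi(h_r)+\sum_{i\in\partial r}\psi(x_i)$, we have
\[
S=A+\sum_r\psi(h_r)-\sum_rR_r,\qquad R_r=\sum_{i\in\partial r}\psi(1-x_i).
\]
The function $z\mapsto\psi(1-z)$ is concave, subadditive and at most $z$. If $r$ lies in a major set, then $h_r$ and the marginals of the minor sets at $r$ add up to $u_r$. Subadditivity gives $R_r\ge H(u_r)-h_r$. If $r$ lies in no major set, the same bound follows from $\psi(1-z)\ge z\log2$ on $[0,1/2]$. By Jensen's inequality $\sum_r(\psi(h_r)+h_r)=O(\alpha M/L)$. Thus
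\[
S\le A-\sum_rH(u_r)+o(A),
\]
and it suffices to prove
\begin{equation}
A\le(1-\gamma)\sum_rH(u_r)+o(A).
\label{goal}
\end{equation}

\textit{Step 2: discarding minor sets of total activity $o(A)$.}
The sets with $x_i<c^{-4}$ contribute $O(LMc^{-3})$ to $A$, and we discard them. For another minor set write $t=\log(1/x_i)$, and let $t_1\le\dots\le t_d$ be the values of $\log(1/u_r)$ on $S_i$. Then $t_d\le t\le4L$. Put $w=(d+2)\log L$. We discard the set unless
\begin{equation}
\text{(a)}\quad t\le t_{d-1}+w\qquad\text{or}\qquad\text{(b)}\quad t\le t_1+\dots+t_{d-1}-\eps L+w .
\end{equation}

To bound the loss, group the sets by the integers $j_k=\lfloor t_k\rfloor$, $k<d$. By eq.~\eqref{usum}, at most $7d\alpha e^{j_k+1}M$ elements have $u_r>e^{-j_k-1}$. Since $c\alpha^{d-2}\le c^{-\eps}$, property (E2) bounds the size of a group by
\[
O\big(\alpha M\,(c^{-\eps}e^{j_1+\dots+j_{d-1}}+Le^{j_{d-1}})\big).
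\]
The marginals of its members that violate both (a) and (b) therefore sum to $O(\alpha MLe^{-w})$. There are $O(L^{d-1})$ groups, and $H(x_i)\le x_i(t+1)\le5Lx_i$. The loss is $O(\alpha M/L)$.

Finally, by pigeonhole there is $T\in[\eps L/(8d),\eps L/(4d)]$ such that the minor sets with $T<t\le T+w$ have activity $O(wA/L)$. We discard these too.

\textit{Step 3: heavy sets.}
Call a set heavy if $y_i\ge e^{-T}$, and an element heavy if $u_r\ge e^{-T}$. The others are light. There are at most $7d\alpha Me^{T}\le c^{\eps/2}\alpha M$ heavy elements. A heavy set with $H(y_i)>s$ consists of heavy elements with $H(u_r)>s$. Applying (E1) and integrating over $s$ gives
\begin{equation}
\sum_{i\text{ heavy}}H(y_i)\le(1-\gamma)\sum_{r\text{ heavy}}H(u_r)+Mc^{-3}.
\label{heavy}
\end{equation}

\textit{Step 4: light sets.}
Let $B=\sum_{r\text{ light}}H(u_r)$. The light major sets partition the light elements, so their activity is $B/d$. For a light minor set that has not been discarded, let $\tau$ be the sum of those $t_k$ that exceed $T$. We claim that
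\begin{equation}
(1+2\gamma)(t+1)\le\frac{d-1}{d}\,\tau .
\label{pay}
\end{equation}
In case (a), $t_d\ge t_{d-1}\ge t-w>T$. The right side is then at least $\frac43(t-w)$, which suffices because $w=o(T)$. In case (b), since $t_d$ is the largest term,
\[
t_1+\dots+t_{d-1}\le\frac{d-1}{d}\,\tau+dT .
\]
Hence $t+1\le\frac{d-1}d\tau-\eps L/2$, and eq.~\eqref{pay} follows from $t+1\le5L$.

Multiply eq.~\eqref{pay} by $x_i$ and sum. The minor marginals at a light element $r$ add up to at most $u_r$, and $\psi(u_r)\le H(u_r)$. The light sets that remain thus have activity at most
\[
\Big(\frac1d+\frac{d-1}{d(1+2\gamma)}\Big)B\le(1-\gamma)B .
\]
With eq.~\eqref{heavy} this proves eq.~\eqref{goal}.
\end{proof}

\subsection{Ensemble averages}
We next show that a typical instance carries no weakly correlated measure with markedly negative Bethe entropy. For bounded degrees, inequalities of this kind follow from counting arguments \cite{Bowen,BS}. The idea is that many samples from such a measure would give too short a description of the instance.

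When $c$ grows, no single number of samples works. Sets with small $y_i$ need many samples, while sets with $y_i$ near $1/2$ are identified by about $\log M$ samples and yield nothing more. We therefore expose the instance in layers, with a different number of samples for each.

\begin{lemma}\label{lem:pos}
For every $\zeta>0$ there is $C_1=C_1(d,\zeta)$ with the following property. If $c\ge C_1$, then with probability at least $1-e^{-M/c^4}$ every measure on packings with $\chi\le Mc^{-C_1}$ satisfies
\[
S\ge-\zeta A-Mc^{-2}.
\]
\end{lemma}
\begin{proof}
In this proof implicit constants depend only on $d$. Suppose that the instances carrying a violating measure have probability greater than $e^{-M/c^4}$. Choose a violating measure $\mu_G$ for each of them. Draw $G$ uniformly among these instances, and then draw $X$ from $\mu_G$. Let $Y_i=X_i$ for minor sets and $Y_i=1-X_i$ for major sets, so that $Y_i$ has mean $y_i$ under $\mu_G$.

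For $1\le j\le J=\lceil4\log_2c\rceil$, \textit{layer} $j$ consists of the sets with $2^{-j-1}<y_i\le2^{-j}$. Let $n_j$ be its size and $A_j$ its activity. The sets in no layer have activity $O(LMc^{-3})$. The \textit{mark} of a set records $\lfloor c^{10}y_i\rfloor$ and whether the set is major. Define the following random variables.
\begin{itemize}
\item $\cG_j$ lists, for each layer up to $j$, the indices, marks and tuples of its sets.
\item $\cD_j$ consists of $\cG_{j-1}$, the indices and marks of the sets of layer $j$, and one list for each element $r$. This list gives the marks of the sets of layer $j$ that contain $r$, in order of index, but not their indices. Its entries are called \textit{slots}.
\item $\mathbf Y_j$ gives the values $Y_i$ on layer $j$, and $\mathbf Z_j$ gives the corresponding values on the slots.
\end{itemize}
Thus $\cD_j$ is a function of $\cG_j$, and $\mathbf Z_j$ is a function of $(\mathbf Y_j,\cG_j)$. We bound the conditional mutual informations $I_j=I(\mathbf Y_j,\mathbf Z_j;\cG_j\,|\,\cD_j)$ from both sides.

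\textit{Step 1: upper bound.}
By the chain rule,
\begin{align*}
\Ent(\mathbf Y_{\le j}|\cG_j)&\le\Ent(\mathbf Y_{\le j},\mathbf Z_j|\cD_j)-I_j\\
&\le\Ent(\mathbf Y_{<j}|\cG_{j-1})+\Ent(\mathbf Y_j|\cD_j)+\sum_r\Ent(\mathbf Z_{j,r}|\mathbf Z_{<j,r},\cD_j)-I_j ,
\end{align*}
where the subscript $r$ restricts to the slots at $r$. At most one set at $r$ is occupied, so the law of these slots is determined by their marginals. The marks give each marginal to within $c^{-10}$. Changing one marginal by that amount changes the entropy at a set or an element by $O(Lc^{-10})$.

Up to a total error $O(NLc^{-10})$, the second term is therefore at most $\E A_j$, and in the third we may condition on $G$ in place of $\cD_j$. Summing over $j$, the third terms telescope to at most $\sum_r\Ent(X_{\partial r}|G)$. Since $\Ent(\mathbf Y_{\le J}|\cG_J)\ge0$,
\begin{equation}
\sum_jI_j\le\E[S+dA]+O(Mc^{-3}).
\label{Iup}
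\end{equation}

\textit{Step 2: the first layers are nearly random.}
Put $\Delta_j=d\,\E n_j\log M-\Ent(\cG_j|\cD_j)$. A value of $\cG_j$ that lists $n$ tuples has probability at most $M^{-dn}e^{M/c^4}$. Hence
\[
\Ent(\cG_j)\ge d\log M\sum_{l\le j}\E n_l-Mc^{-4}.
\]
On the other hand $\Ent(\cD_l|\cG_{l-1})=O(L\,\E n_l+Mc^{-4})$. To see this, code the indices with a product of Bernoulli laws of mean $c^{-5}$, the lengths of the lists with a product of geometric laws of ratio $c^{-5}$, and each mark with the uniform law. The chain rule now gives a constant $b=b(d)$ such that
\begin{equation}
\sum_{l\le j}\Delta_l\le\sum_{l\le j}bL\,(\E n_l+Mc^{-4})\qquad\text{for every }j .
\label{partial}
\end{equation}

\textit{Step 3: lower bound.}
Let $K$ be a large constant, and put
\[
m_j=\lceil KL\,2^j/j\rceil .
\]
This sequence is nondecreasing. Fix $j$ and write $m=m_j$. Given $\cG_j$, draw $m$ independent copies $(G^s,X^s)$ of $(G,X)$. Each set and each slot of layer $j$ receives a \textit{pattern} in $\{0,1\}^m$, made of its $Y$-values. Let $Q_i$ be the class of sets of the layer that have the same pattern as $i$.

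Given $\cD_j$ and all patterns, each entry of $S_i$ can occupy at most $d|Q_i|$ slots. By conditional independence, the patterns carry information at most $mI_j$ about $\cG_j$, given $\cD_j$. Using $dn_j\le cM$ we obtain
\begin{align}
mI_j&\ge\Ent(\cG_j|\cD_j)-d\,\E\sum_i\log(d|Q_i|)\nonumber\\
&\ge d\,\E\sum_i\log\frac{n_j}{|Q_i|}-\Delta_j-dL\,\E n_j .
\label{Ilow}
\end{align}
Refining the classes one copy at a time gives
\[
\sum_i\log\frac{n_j}{|Q_i|}=\sum_{s=1}^m\sum_Q|Q|\,H(\bar Y^s_Q).
\]
Here $Q$ runs over the classes defined by the first $s-1$ copies, and $\bar Y^s_Q$ is the average of $Y^s$ over $Q$.

Condition on all the $G^s$ and on the first $s-1$ samples. The mean $\bar y$ of $\bar Y^s_Q$ lies in $(2^{-J-1},1/2]$, and its variance is at most $Mc^{-C_1}/|Q|$. Bounding relative entropy by chi-square distance,
\[
H(\bar y)-\E H(\bar Y^s_Q)\le\frac{\operatorname{Var}\bar Y^s_Q}{\bar y(1-\bar y)}\le\frac{8Mc^{4-C_1}}{|Q|}.
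\]
By concavity, $|Q|H(\bar y)$ is at least the activity of $Q$ under $\mu_{G^s}$.

We keep only the classes whose pattern has at most $Km2^{-j}$ ones. By Markov's inequality, given the $G^s$, each set lies in such a class with probability at least $1-1/K$. The number of these classes is at most
\[
(1+2^{-j})^m\,2^{jKm2^{-j}}\le c^{4K^2}.
\]
If $C_1\ge4K^2+8$, eq.~\eqref{Ilow} therefore yields
\begin{equation}
I_j\ge d\Big(1-\frac1K\Big)\E A_j-\frac{\Delta_j+dL\,\E n_j}{m_j}-O(Mc^{-4}).
\label{Ij}
\end{equation}

\textit{Step 4: summation.}
The weights $1/m_j$ are nonincreasing. Summation by parts and eq.~\eqref{partial} give
\[
\sum_j\frac{\Delta_j+dL\,\E n_j}{m_j}\le\frac{b+d}{K}\sum_jj2^{-j}(\E n_j+Mc^{-4})=O\Big(\frac{\E A}{K}+Mc^{-4}\Big),
\]
because $H(y_i)\ge j2^{-j}/3$ on layer $j$. Comparing eqs.~\eqref{Iup} and \eqref{Ij}, we find
\[
\E S\ge-O(\E A/K)-O(LMc^{-3}).
\]
For $K$ and then $c$ large enough, this contradicts the choice of the measures $\mu_G$.
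\end{proof}

\section{Geometry of the packings and stable algorithms}
\label{sec:geo}
\subsection{Dimension at scale $\alpha M$}
In the Hamming cube, a ball of radius $3\alpha M$ contains exponentially many points at mutual distance at least $\alpha M$. Among dense packings the number is bounded in terms of $c$ alone.

\begin{theorem}\label{thm:geo}
Let $d\ge3$ and $0<\eps\le1/2$. There is $C_2$ such that, for $c\ge C_2$ and $M\ge c^{C_2}$, the following holds with probability at least $1-2/M$. Every family of dense packings with pairwise distances in $[\alpha M,6\alpha M]$ has at most $\exp(c^{C_2})$ members.
\end{theorem}
\begin{proof}
Assume the conclusions of Lemma \ref{lem:exp} and of Lemma \ref{lem:pos} with $\zeta=\gamma/4$. Put $k_0=\lceil c^{2C_1+2}\rceil$. Suppose that such a family has more than $2^{k_0+1}$ members, and let $X$ be uniform on it.

We use the pinning argument of \cite{Montanari,RT}. Let $a_k$ be the mean entropy of a uniformly chosen coordinate of $X$, given $k$ further coordinates chosen independently and uniformly. Then $a_k-a_{k+1}$ is the mean conditional mutual information of two random coordinates. For some $k<k_0$ it is at most $(\log2)/k_0$. Fix $k$ coordinates for which this bound holds.

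Their values divide the family into at most $2^{k_0}$ cells. By the inequalities of Pinsker and Markov, with probability at least $1/2$ the cell of $X$ satisfies
\[
\chi^2\le\sum_{i,i'}\operatorname{Cov}(X_i,X_{i'})^2\le N^2/k_0\le M^2c^{-2C_1}.
\]
Cells with one member have total probability less than $1/2$. So some cell with at least two members has $\chi\le Mc^{-C_1}$. The uniform measure on it satisfies the hypotheses of Lemmas \ref{lem:neg} and \ref{lem:pos}. Together they give $\gamma A/4\le Mc^{-2}$, which contradicts $A\ge\alpha M/4$.
\end{proof}

\subsection{The barrier}
A space of low dimension can be cut into small cells that rarely separate nearby points. The space of inputs admits no such partition. A stable map from the second space to the first would transport one.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\eps>0$. There is $C$ such that for all $M$, all $c\ge C$ and every algorithm of sensitivity $\Lambda$,
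\[
\Pb\big[\mathcal A(G,\xi)\text{ has defect at most }c^{-\frac1{d-2}-\eps}M\big]\le\frac{c^{C}(\Lambda+1)}M .
\]
\end{theorem}
\begin{proof}
We may assume $\eps\le1$ and $M\ge c^C$. Let $\hat G$ have $2N$ independent sets $S_{i,0},S_{i,1}$, $i\in V$. For $\omega\in\{0,1\}^N$ let $G_\omega=(S_{i,\omega_i})_{i\in V}$, and put
\[
\Phi(\omega)=\{(i,\omega_i):i\in\mathcal A(G_\omega,\xi)\}.
\]
Let $\omega$ be uniform, and let $\omega^i$ be $\omega$ with bit $i$ flipped. The pair $(G_\omega,G_{\omega^i})$ has the law of $(G,G^{(i)})$. Therefore
\begin{equation}
\sum_i\E\,|\Phi(\omega)\triangle\Phi(\omega^i)|\le N(\Lambda+2).
\label{infl}
\end{equation}

Apply Theorem \ref{thm:geo} to $\hat G$ with parameters $2c$ and $\eps/2$, and let $\alpha$ and density refer to these. Fix $\xi$ and an instance $\hat G$ for which the conclusion holds. Let $\mathcal N$ be a maximal family of dense packings of $\hat G$ at mutual distance at least $\alpha M$. Any ball of radius $3\alpha M$ contains at most $\exp(c^{O(1)})$ points of $\mathcal N$. Call $\omega$ \textit{good} if the output on $G_\omega$ satisfies the defect bound. Then $\Phi(\omega)$ is within $\alpha M$ of a dense packing, and so within $2\alpha M$ of $\mathcal N$.

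We use the random partition of \cite{CKR}. Order $\mathcal N$ uniformly at random, and choose $\rho$ uniformly in $[2\alpha M,3\alpha M]$. Assign $\omega$ to the first $z\in\mathcal N$ within distance $\rho$ of $\Phi(\omega)$, if there is one. Let $\Omega_z$ be the cell of $z$. Every good $\omega$ lies in a cell.

\textit{The cells are small.} A dense packing $z$ has at least $M/(2d)$ sets. If $\omega\in\Omega_z$, all but at most $3\alpha M$ of them have the form $(i,\omega_i)$. Hence
\[
2^{-N}|\Omega_z|\le(e/\alpha)^{3\alpha M}\,2^{3\alpha M-M/(2d)}\le2^{-M/(3d)}.
\]
The edge-isoperimetric inequality \cite{Harper} states that at least $|\Omega|\log_2(2^N/|\Omega|)$ edges of the cube leave any $\Omega\subseteq\{0,1\}^N$. Summing over the cells,
\begin{equation}
\sum_i\Pb_\omega[\omega\text{ and }\omega^i\text{ are assigned differently}]\ge\frac{M}{3d}\,\Pb_\omega[\omega\text{ is good}].
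\label{iso}
\end{equation}

\textit{Nearby outputs are rarely separated.} Take two outputs at distance $t$. List the points of $\mathcal N$ within $3\alpha M$ of either output, in order of their distance to the pair. The outputs are separated only if the first ball to contain one of them misses the other. For the $l$-th listed point to do this, $\rho$ must fall in an interval of length at most $t$. The point must also precede the $l-1$ earlier listed points in the random order. The probability of separation is thus at most
\[
\frac{t}{\alpha M}\sum_l\frac1l\le\frac{c^{O(1)}\,t}{M}.
\]
Averaging eq.~\eqref{iso} over the partition gives
\[
\Pb_\omega[\omega\text{ is good}]\le\frac{c^{O(1)}}{M^2}\sum_i\E_\omega|\Phi(\omega)\triangle\Phi(\omega^i)| .
\]
Now average over $\xi$ and $\hat G$, use eq.~\eqref{infl}, and add the exceptional probability $2/M$.
\end{proof}

\section{Two algorithms and exact results}
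\label{sec:alg}
\subsection{Augmenting chains}
To see that the exponent in Theorem \ref{thm:main} is right, we augment in stages and use fresh sets at each stage, as in \cite{FS}.

Let $P$ be a packing, and consider a batch of unused sets. A \textit{$k$-chain} is a sequence $f_0,p_1,f_1,\dots,p_k,f_k$ of distinct sets, with $p_l\in P$ and $f_l$ in the batch, such that:
\begin{itemize}
\item the second entry of $f_{l-1}$ is the first entry of $p_l$;
\item the first entry of $f_l$ is the second entry of $p_l$;
\item the other $(k+1)(d-2)+2$ entries of $f_0,\dots,f_k$ are distinct holes.
\end{itemize}
Replacing the $p_l$ by the $f_l$ enlarges $P$ by one set. Two chains \textit{conflict} if they share a hole or a member of $P$.

The algorithm depends on small constants $\beta,\theta\in(0,1/2)$. Start from $P=\emptyset$ and $\delta=1$, and repeat the following while $\delta>c^{-1/(d-2)+\eps}$.
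\begin{enumerate}
\item Put $k=0$ if $\delta>1/2$, and $k=\lceil1/\eps\rceil$ otherwise.
\item Put $\lambda=\beta\delta^{-1/(k+1)}$. Take the next $\lceil\lambda\delta^{2-d}M\rceil$ unused sets as the batch.
\item Apply every $k$-chain that conflicts with no other.
\item Replace $\delta$ by $(1-\theta)\delta$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Let $d\ge3$ and $0<\eps<1/(d-2)$. There are $\beta,\theta,C$ such that, for $C\le c\le M^{1/C}$, this algorithm runs in polynomial time and has $\Lambda\le c^C$. With probability at least $1-c^C/M$ it leaves at most $c^{-1/(d-2)+\eps}M$ holes.
\end{theorem}
\begin{proof}
There are $O(\log c)$ stages, and chains have bounded size, so the time is polynomial. The batches use $O(Mc^{1-\eps+1/(k+1)})$ sets with $k=\lceil1/\eps\rceil$. This is less than $N$ for large $c$.

Call a run \textit{on schedule} if $P$ has at most $\delta M$ holes. Condition on such a $P$ at the start of a stage; the batch is independent of it. Represent a union of boundedly many chains by a multigraph, in which each batch set is joined to the $d$ holes or members of $P$ that contain its entries. Consider a connected shape with $f$ batch sets, $s$ holes and $g$ independent cycles. Its expected number of occurrences is
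\begin{equation}
O\big(M^{1-g}\,(\lambda\delta^{2-d})^f\,\delta^s\big).
\label{shape}
\end{equation}
For one chain this is $O(M\lambda^{k+1}\delta^2)=O(\beta^{k+1}\delta M)$. If $P$ has at least $\delta M/2$ holes, the expected number of chains is also $\Omega(\beta^{k+1}\delta M)$, since $|P|\ge M/(2d)$ when $k>0$. These implicit constants do not depend on $\beta$ or $\theta$.

Suppose that two conflicting chains have a tree as their union. Either they meet in a single hole, or they meet along a path that does not contain both ends. In both cases $k+2\le f\le2k+2$ and $s\ge(d-2)f+3$. The expected number of such pairs is therefore $O(\beta^{k+2}\delta M)$. Unions with a cycle contribute only $c^{O(1)}$.

The numbers of chains and of conflicting pairs have variance at most $Mc^{O(1)}$. Indeed, two occurrences are positively correlated only if they share a batch set, and then eq.~\eqref{shape} applies to their union. Choose $\beta$ small and then $\theta$ small. If $P$ has at least $\delta M/2$ holes, Chebyshev's inequality shows that the stage applies at least $\theta\delta M$ chains, except with probability $c^{O(1)}/M$. If it has fewer holes, it is already on schedule for the next stage. This proves the bound on the holes.

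Now compare the runs on $G$ and $G^{(i)}$. They agree before the stage that uses $i$. By eq.~\eqref{shape}, that stage creates at most $c^{O(1)}$ differences in expectation. Suppose that a later stage starts with both runs on schedule and with $D$ differing sets, where $i$ counts as differing if it is used. Then there are at most $2dD$ differing holes.

A chain applied in only one run belongs, in one of the runs, to a chain or conflicting pair that contains a differing set or hole. Prescribing a hole divides the bound \eqref{shape} by $\delta M$, and prescribing a member of $P$ divides it by $M$. The expected difference after the stage is therefore $O(D)$. Over $O(\log c)$ stages this gives $c^{O(1)}$. Runs that leave the schedule contribute at most $M\cdot c^{O(1)}/M$.
\end{proof}

\subsection{The generalized Karp-Sipser algorithm}
We recall GKS \cite{LRT}. Tuples with a repeated entry are discarded, and all other sets are initially \textit{live}. An uncovered element is \textit{private} if it lies in exactly one live set. A \textit{pendant} is a live set with at least $d-1$ private elements. At each step GKS chooses a random pendant if one exists, and a uniformly random live set otherwise. It adds this set to the packing and removes it, together with all sets that meet it.

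\begin{theorem}\label{thm:gks}
Let $d\ge3$. There are $a,b>0$ such that, for every large fixed $c$, the fraction of holes left by GKS lies between $a\,c^{-1/(d-1)}$ and $b\,(\log c/c)^{1/(d-1)}$ with probability tending to one as $M\to\infty$.
\end{theorem}
\begin{proof}
Here $o(\cdot)$ refers to $M\to\infty$. The holes contain no set with distinct entries. The expected number of subsets of size $uM$ with this property is at most $(e/u)^{uM}e^{-(1-o(1))Nu^d}$, which gives the upper bound.

For the lower bound, note that the number of discarded tuples is bounded in probability. Given that number, the others are uniform tuples conditioned on an event whose probability is bounded away from zero. We may thus work in the unconditioned ensemble and prove the claim on the event that no entry is repeated within a tuple. With high probability all degrees are at most $\log M$, at most $\log M$ pairs of sets share two elements, and there are $n_1\le2ce^{-c}M$ elements of degree one. Let $h$ be the final number of holes.

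\textit{Step 1: pendants are paid for by holes.}
Given the degrees, the positions of the tuples are paired uniformly with the half-edges of the elements. We expose this pairing as the algorithm runs, starting with the elements of degree one. Each step has four parts.
\begin{enumerate}
\item Expose the positions of the chosen set.
\item Expose the partners of the remaining half-edges at its elements, and remove the sets found. These are \textit{removal queries}.
\item Expose the other positions of the removed sets.
\item Expose the last half-edge of every element that has just become private. These are \textit{privacy queries}.
\end{enumerate}
The pendants are then always known, and each query returns a uniform unexposed position.

Call a live set \textit{fragile} if it has an exposed private element. At the start of step $t$, let $q_t$ be the fraction of unexposed positions that belong to fragile sets. If the step makes $k_t$ removal queries, it makes at most $(d-1)k_t$ privacy queries. The fraction changes by $o(1)$ within a step as long as $M^{2/3}$ positions are unexposed. After that, only $o(M)$ queries and random steps remain. Put $Q=\sum_tk_tq_t$. The martingale variance bound shows that, with high probability:
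\begin{itemize}
\item $Q+o(M)$ removal queries find a fragile set;
\item at most $(d-1)Q+o(M)$ privacy queries find a fragile set;
\item at most $dQ/2+o(M)$ random steps choose a fragile set.
\end{itemize}
For the last item, at a random step every live set has at least two unexposed positions. The choice is then fragile with probability at most $dq_t/2$, and $k_t\ge1$.

Each fragile set found by a removal query leaves a hole, so $Q\le h+o(M)$. Because $d\ge3$, a new pendant arises only when a privacy query finds a set that is already fragile. All pendants are fragile. The number $\pi$ of steps that choose a fragile set therefore satisfies
\begin{equation}
\pi\le n_1+2dh+o(M).
\label{fragile}
\end{equation}
An uncovered element with at most one live set ends as a hole or is covered by a fragile set. At any time there are at most $h+d\pi$ such elements.

\textit{Step 2: random steps exhaust the sets.}
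Now condition on the instance. After $t$ steps let $U_t=M-dt$, let $\ell_t$ be the number of live sets, and put $Z_t=d\ell_t-U_t$. This quantity never increases. Define $u$ by $cu^{d-1}=1/6$, and stop when $U_t\le uM$ or $Z_t<U_t/2$.

Before stopping, by Cauchy-Schwarz, a random step removes in expectation at least
\[
\frac1{\ell_t}\sum_r\deg(r)^2-(d-1)-o(1)\ge\frac{dZ_t}{U_t}+1-o(1)
\]
sets, where the degrees count live sets. It therefore lowers $\log Z_t$ in expectation by at least $d^2/U_t-o(1/M)$. The increments of $\log Z_t$ are $O(\log M/M)$, and at most $\pi$ steps are not random. With high probability, if $U_t$ reaches $uM$, then at that time
\[
Z_t\le cMu^d\exp\Big(\frac{d^2\pi}{uM}+o(1)\Big).
\]
If $\pi\le uM/d^2$, this is less than $U_t/2$.

So either $\pi>uM/d^2$, or we stop with $d\ell_t<3U_t/2$. In the latter case at least $U_t/4$ uncovered elements have at most one live set, and $h+d\pi\ge uM/4-d$. In both cases eq.~\eqref{fragile} gives $h=\Omega(uM)$, since $ce^{-c}$ is negligible compared with $u$ for large $c$.
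\end{proof}

Step 1 explains the difference from graphs. For $d=2$ a single private element makes a pendant, which is chosen before the next random step. For $d\ge3$ the private element must wait for a second one, and its set is at least comparably likely to be removed first.

\subsection{The optimum}
The following is a standard consequence of the spread method \cite{FKNP}. We include the minimal-fragment argument of \cite{PP} for completeness.

\begin{proposition}
For large fixed $c$, with high probability some packing has at most $e^{-\Omega(c)}M$ holes.
\end{proposition}
\begin{proof}
Ignoring fewer than $d$ elements, assume that $d$ divides $M$. Let $T_0$ be a uniform partition of $F$ into $d$-sets. It contains any $t$ given sets with probability at most $\prod_{j<t}\binom{M-jd-1}{d-1}^{-1}\le\kappa^{-t}$, where $\kappa=\Theta(M^{d-1})$. Let $W_1,\dots,W_J$ be independent families, each containing every $d$-set independently with probability $p=16/\kappa$. For some $J=\Omega(c)$, their union can be coupled to lie in $G$ with high probability.

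Put $\ell_j=2^{-j}M/d$. Let $\mathcal F_j$ consist of the families $T$ with $|T|\le\ell_j$ such that $T\cup W_1\cup\dots\cup W_j$ contains a partition. Given $T_j\in\mathcal F_j$, let $T_{j+1}$ be a smallest family of the form $T\setminus W_{j+1}$ with $T\in\mathcal F_j$ and $T\subseteq T_j\cup W_{j+1}$. Then $T_{j+1}\subseteq T_0$.

The family $Z=W_{j+1}\cup T_{j+1}$ contains a member of $\mathcal F_j$, and by minimality every such member contains $T_{j+1}$. So $Z$ leaves at most $2^{\ell_j}$ choices for $T_{j+1}$. Summing over $Z$ and using $\Pb[W_{j+1}=Z\setminus T]\le p^{-|T|}\Pb[W_{j+1}=Z]$ gives
\[
\Pb\big[T_j\in\mathcal F_j,\ |T_{j+1}|>\ell_j/2\big]\le2^{\ell_j}16^{-\ell_j/2}=2^{-\ell_j}.
\]
With high probability $T_J\in\mathcal F_J$, which gives a packing with at most $2^{-J}M$ holes.
\end{proof}

\section{Applications to classes of algorithms}
\label{sec:app}
Let $C$ be the constant of Theorem \ref{thm:main} and let $c\ge C$. In this section \textit{success} means defect at most $c^{-1/(d-2)-\eps}M$.

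\subsection{Low-degree polynomials}
Let each coordinate of $f(G)\in\mathbb R^N$ be a sum of functions of at most $D$ tuples, and let $\E\|f\|_2^2\le BN$, with $B,D\ge1$. Select $i$ when $f_i$ exceeds an independent uniform variable in $[0,1]$. The Efron-Stein decomposition gives
\[
\sum_i\E\|f(G)-f(G^{(i)})\|_2^2\le2DBN .
\]
By Cauchy-Schwarz, $\Lambda\le\sqrt{2DBN}$. The success probability is therefore at most $2c^{C+1}\sqrt{BD/M}$. For fixed $c$ and $B$, success with probability bounded away from zero requires degree linear in $M$.

\subsection{Message passing}
Call two sets adjacent if they share an element. Suppose that the decision on $i$ depends only on the seed and on the sets within $R$ steps of $i$. Counting shortest paths, the expected number of those sets is at most $3((d-1)c)^R$. Hence $\Lambda\le6((d-1)c)^R$, and the success probability is at most $1/c$ whenever
\[
R\le\frac{\log M}{\log((d-1)c)}-C-2 .
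\]
This is only a bounded number of steps less than the radius at which the count $((d-1)c)^R$ reaches $M$. It covers message passing with any local update rule and local rounding, run for that many rounds.

\subsection{Circuits of bounded depth}
Let $M$ be a power of two, so that the input is a string of uniform bits. Each output of an AND/OR/NOT circuit of size $s$, fixed depth $k\ge2$ and unbounded fan-in has total influence $O((\log s)^{k-1})$, with a constant depending on $k$ \cite{Boppana}. The same bound then holds for $\Lambda$. Success with probability $1/2$ requires $\log s=\Omega\big((M/c^C)^{1/(k-1)}\big)$.

\subsection{Densities with perfect packings}
Let $d$ divide $M$, and let $c$ be a large constant times $\log M$. A perfect packing then exists with high probability \cite{JKV}. Fix $0<\eta<1$. By Theorems \ref{thm:main} and \ref{thm:alg}, the least number of holes attainable with $\Lambda\le M^{1-\eta}$ is
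\[
M\,(\log M)^{-\frac1{d-2}+o(1)} .
\]

\section{Conclusions}
For $d\ge3$ and large fixed $c$, random set packing has three distinct scales. GKS leaves a fraction $c^{-1/(d-1)+o(1)}$ of the elements uncovered. The best algorithms of sublinear sensitivity leave $c^{-1/(d-2)+o(1)}$. The optimum leaves $e^{-\Omega(c)}$. So GKS can be improved, but at large $c$ no stable rule has the optimality that the Karp-Sipser algorithm has on graphs. The obstruction is the low dimension of the space of dense packings at scale $\alpha M$.

Theorem \ref{thm:main} concerns stable algorithms, and it is not a lower bound for all polynomial-time algorithms. Barriers of this kind can hold for problems that unstable methods solve efficiently \cite{LS}. We have not determined the factors $c^{o(1)}$. Since $C$ grows as $\eps\to0$, the exact exponent at $c=M^{a}$ with fixed $a>0$ also remains open.

\end{document}
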